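# The Leading Constant for Constructing Evolutionary Trees of Large Degree Using Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodal, Fagerberg, Pedersen and Östlin proved that constructing an evolutionary tree of degree $d$ on $n$ species takes $\Theta(nd\log_d n)$ triplet experiments. For large $d$, their bounds place the leading constant between $1/6$ and $1/2$. We prove that for all $n\ge d\ge2$ a deterministic algorithm needs at least $(d-1)n(\log_d n-3)/3$ experiments in the worst case. An always correct randomized algorithm needs at least $(d-1)n(\log_d n-5)/6$ in expectation. Both bounds are asymptotically exact when $d$ and $\log_d n$ tend to infinity. The matching algorithms are given $d$ and all species in advance, and run in (expected) time $O(nd\log_d n)$. In this range the constant is therefore $1/3$, and randomization lowers it to $1/6$.

## 1 Introduction

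An evolutionary tree records the order in which a set of species diverged. It is a rooted tree without unary nodes whose leaves are the species, and its degree is the largest number of children of a node. In the experiment model of Kannan, Lawler and Warnow [10], the tree is hidden and an experiment reveals its restriction to three chosen species. The outcome is either the *star* $(a,b,c)$ or one of $((a,b),c)$, $((a,c),b)$ and $((b,c),a)$. We say that the outcome $((a,b),c)$ *joins* $a$ and $b$.

Let $Q_{\rm det}(n,d)$ be the least worst-case number of experiments with which a deterministic algorithm, knowing $d$, can construct every tree of degree at most $d$ on $n$ species. Let $Q_{\rm ran}(n,d)$ be the corresponding worst-case expected number for randomized algorithms that are always correct. Throughout, $\log$ has base 2.

Following work in [10, 11, 13], Brodal, Fagerberg, Pedersen and Östlin [7] determined the order of $Q_{\rm det}$. For $d>2$ they proved

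$$\frac{d-1}{6}\,n\bigl(\log_d(n/2)-1\bigr)\;\le\;Q_{\rm det}(n,d)\;\le\;n\lceil d/2\rceil\bigl(\log_{2\lceil d/2\rceil-1}n+O(1)\bigr).$$

They stress that constant factors matter because experiments are expensive. We know of no later work narrowing the factor 3 between these bounds for large $d$. Emamjomeh-Zadeh and Kempe [8] revisited the binary case. For the related model of distance queries between leaves, King, Zhang and Zhou [12] proved a deterministic $\Omega(nd\log_d n)$ bound. Bastide and Groenland [3] extended it to randomized algorithms, with constant $1/20$, for $n$ large compared to $d$. The one-level problem of learning a partition into $d$ classes by comparing pairs has deterministic complexity $(d-1)n-\binom d2$; see Liu and Mukherjee [14].

We close the gap for large degrees. With $\varepsilon_d=\log\log d/\log d$, we prove

$$\frac{d-1}{3}\,n(\log_d n-3)\;\le\;Q_{\rm det}(n,d)\;\le\;\Bigl(\frac13+O(\varepsilon_d)\Bigr)nd\log_d n+O(nd),$$

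$$\frac{d-1}{6}\,n(\log_d n-5)\;\le\;Q_{\rm ran}(n,d)\;\le\;\Bigl(\frac16+O(\varepsilon_d)\Bigr)nd\log_d n+O(nd).$$

The lower bounds hold for $n\ge d\ge2$ and the upper bounds for $n\ge d\ge4$. All hidden constants are absolute. Hence, as $d$ and $\log_d n$ grow, the number of experiments in [7] can be reduced by a factor $3/2$ deterministically and by a factor 3 with randomization, and no further. The randomized lower bound keeps its leading term even for algorithms with a fixed budget that succeed only with probability $2^{-n}$.

We do not determine the constant for a fixed $d$ or for bounded $\log_d n$. Also, unlike the algorithm of [7], ours need all species in advance.

The algorithms rest on a way of making all three pairs in an experiment useful. An experiment in [7] compares one new species with two placed ones, so one of its pairs is already known. We use at least two unplaced species. This creates two difficulties. A comparison of two unplaced species may later prove redundant. Moreover, a star becomes ambiguous: the species may lie below three different children of the current node, or all below the same child.

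For the lower bounds we encode species as strings and count negative answers to equality tests on their digits. This reduction is due to Bastide and Groenland [3]. Our addition is a sharp bound on the distribution of the number of negative answers. It uses two standard tools of the polynomial method, the triangular criterion [2] and reduction of polynomials on a grid [1].

Section 2 shows how to distribute species among the children of one node. Section 3 builds the whole tree from such partitions. Sections 4 and 5 contain the lower bounds and can be read independently of the algorithms, apart from Definition 1.

## 2 Partitioning at a Node

Let $T$ be the hidden tree. For a set $A$ of species, the induced tree $T|A$ has degree at most $d$ and gives the same outcomes as $T$ on triplets from $A$.

**Definition 1.** A *cluster* of a tree is the set of leaves below a node. For $|A|\ge2$, the *classes* of $A$ are the clusters of the children of the root of $T|A$. Species $a,b\in A$ are *equivalent*, written $a\sim b$, if they are in the same class. An *anchor pair* of $A$ is a pair of inequivalent species.

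In this section $A$ is fixed, all species are from $A$, and an anchor pair is given.

**Fact 1.**

1. An experiment on three pairwise inequivalent species returns a star. If exactly two of the species are equivalent, it joins them. In particular, joined species are always equivalent.
2. If $r\not\sim r'$, one experiment decides whether a third species is equivalent to $r$, to $r'$, or to neither.
3. Two experiments decide whether $a\sim b$. We call this a *pair test*.

The first two items are immediate. For the third, $a\sim b$ holds if and only if $a$ and $b$ are joined in an experiment with some anchor outside $\{a,b\}$.

To classify a species *directly* is to pair test it against one member of every class found so far. This costs $O(d)$ experiments.

### 2.1 Deterministic Partitioning

We first assume that a representative of each class is known. The idea is to let one unclassified species, the scout, search for its class while taking a different companion into each experiment. A star excludes one class for the scout and one for the companion. When the scout's class is found, a second class is excluded for the companion. A misleading star makes the search fail, but it eventually classifies a companion at no further cost.

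**Lemma 1.** *Let $R$ be a set of $k$ pairwise inequivalent species, called representatives. Given $N$ other species, each equivalent to a representative, their representatives can be found deterministically with at most $(k/3+5)N+O(k^3)$ experiments in time $O(kN+k^3)$.*

*Proof.* For $k\le3$, one experiment per species suffices. For $k\ge4$, split $R$ into halves of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. A species *belongs* to the half containing its representative. By Fact 1, testing a species against one or two representatives takes one experiment.

For each half $S$, with $s=|S|$, we keep $s$ *pipelines*. A pipeline has its own ordering $r_1,\dots,r_s$ of $S$ and slots $1,\dots,s$, initially empty. Slot $i$ holds at most one species $c_i$, subject to the invariant

$$c_i\not\sim r_1,\dots,r_{i-1}.\tag{1}$$

A species moved beyond slot $s$ *exits*. It will then be known to be inequivalent to all of $S$, and hence to belong to the other half.

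A *pass* through a pipeline starts by putting two unread species into slots 1 and 2, which will be empty, and testing the second against $r_1$. Whenever an occupant is found equivalent to a representative or to the scout, it is *settled* and removed.

A *plain step* at an occupied slot $i$ tests $c_i$ against $r_i$ and $r_{i+1}$, or against $r_s$ alone if $i=s$. A *plain pass* makes a plain step at every occupied slot and then moves each remaining $c_i$ to position $i+2$. This preserves (1).

A *scouted pass* uses a scout $b$ known to belong to $S$. For $i=1,\dots,s$ it does the following, stopping as soon as it discovers that $b\sim r_i$.

- If slot $i$ is empty, test $b$ against $r_i$.
- Otherwise perform the experiment on $r_i,b,c_i$. If it joins $b$ and $r_i$, then $b\sim r_i$ is discovered. If it joins $c_i$ with $b$ or with $r_i$, settle $c_i$ and test $b$ against $r_i$ by an *extra* experiment. If it returns a star, continue.

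Let $j$ be the index with $b\sim r_j$. For $i\ne j$ we have $b\not\sim r_i$, so a star at step $i$ implies that the three species are pairwise inequivalent. In that case

$$c_i\not\sim r_i\quad\text{and}\quad c_i\not\sim r_j.\tag{2}$$

There are two possibilities at step $j$.

*The pass succeeds*, meaning that it discovers $b\sim r_j$. We then make plain steps at the occupied slots among $j,\dots,s$. After that we move $r_j$ to the front of the ordering and each remaining $c_i$ to position $i+2$. For $i<j$, the first $i+1$ representatives are now $r_j,r_1,\dots,r_i$, so (2) preserves the invariant. For $i\ge j$, the plain step preserves it, since a prefix of length at least $j$ is unchanged as a set.

*The pass fails.* This happens only if step $j$ returns a star on $r_j,b,c_j$, which forces $c_j\sim r_j$. The pass then runs to the end without learning $j$. We freeze the pipeline and start a pass with the same scout in the next pipeline of $S$. If $b$ fails in all $s$ pipelines, we test it against every member of $S$.

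Once the representative of $b$ is known, so is the index $j$ in each frozen pipeline. There we settle $c_j$ and move $r_j$ to the front. We move each remaining $c_i$ to position $i+2$ if $i<j$, and to position $i+1$ if $i>j$. Again (2) preserves the invariant. The new positions are distinct and lie between 3 and $s+1$. Thus at most one species exits after a failed pass, while at most two exit after any other pass.

We keep at most one scout. When there is none, we make a plain pass through any pipeline. If some species exits after a plain or successful pass, one such species becomes the next scout, for the other half. All other exiting species are *deferred*. Consequently every pass defers at most one species.

When fewer than two unread species remain, we start no more passes. The unread species, the scout and the occupants of the pipelines number $O(k^2)$, and we test each against all representatives. Species settled as equivalent to a scout inherit its representative. Finally, for each half, we recurse on the deferred species belonging to it.

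Each extra experiment settles a species, so the entire recursion makes at most $N$ of them. Apart from these, a pass costs at most $s+2\le(k+5)/2$ experiments. Here the $s$ tests following $s$ failures are charged one to each failed pass. There are at most $N/2$ passes, and so at most $N/2$ deferred species. By induction, the experiments that are not extra number at most $(k/3+4)N+\gamma k^3$ for a suitable constant $\gamma$, because

$$\frac{k+5}{2}\cdot\frac N2+\Bigl(\frac{k+1}{6}+4\Bigr)\frac N2\le\Bigl(\frac k3+4\Bigr)N$$

and $\lfloor k/2\rfloor^3+\lceil k/2\rceil^3\le k^3/2$. Each pass takes time $O(k)$, which gives the time bound. ∎

**Lemma 2.** *Any $N$ species can be partitioned by class deterministically with at most $(d/3+O(1))N+O(d^5)$ experiments in time $O(dN+d^5)$.*

*Proof.* Process the species in batches of $d^3$, the last possibly smaller, and keep one representative of each class met in earlier batches. On each batch, run the algorithm of Lemma 1. Abort it if it exceeds its bounds or reaches an undefined step. Otherwise verify its answer by one pair test per species.

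If the run is aborted or the verification fails, classify the batch directly at cost $O(d^4)$. This happens only when the batch contains a new class, and hence at most $d$ times. ∎

### 2.2 Randomized Partitioning

For $d\ge 4$, put $K=\lceil d/\log d\rceil$. We arrange random groups of species on a line and let each species search outwards for an equivalent one. Three groups in arithmetic progression can share their experiments, because they have excluded essentially the same classes when they meet.

**Lemma 3.** *Let $d\ge4$, and suppose that no class contains more than $N/K$ of $N$ given species. An always correct randomized algorithm partitions them by class with at most $(d/6+O(d^{6/7}))N+O(d^4)$ expected experiments in expected time $O(dN+d^4)$.*

*Proof.* If $N<d^3$, or if $d$ is below a suitable constant, direct classification suffices. Otherwise let $w=\lceil d^{1/2}\rceil$, $G=\lceil d^{2/3}\rceil$ and $\tau=\lfloor N/(3w)\rfloor$. Permute the species at random and cut them into groups $X_1,\dots,X_\tau,Y_1,\dots,Y_{2\tau}$ of size $w$. Fewer than $3w$ species are left over.

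For $1\le s<t\le\tau$ with $t-s\le G$, the *meeting* $(s,t)$ involves the groups $X_s$, $X_t$ and $Y_{s+t}$. Its *interior* is $X_{s+1}\cup\dots\cup X_{t-1}$. Meetings are held in order of increasing $t-s$.

A *search* is a sequence of meetings associated with a species. A species of $X_s$ has a forward search $(s,s+1),(s,s+2),\dots$. A species of $X_t$ has a backward search $(t-1,t),(t-2,t),\dots$. A species of $Y_u$ has one search, formed by the meetings with $s+t=u$. Each meeting is thus part of $3w$ searches.

The *targets* of a search in the meeting $(s,t)$ are the species of $X_s\cup X_t$ outside the searcher's own group. The search *ends* after the first meeting in which an experiment joins its species with a target. Until then it is *active*.

To hold a meeting, let $M$ be the largest number of active searches in one of its three groups. Choose $M$ species from each group, including all those with active searches, and number them $0,\dots,M-1$. Perform the $M^2$ experiments on the triplets numbered $(i,\,j,\,(i+j)\bmod M)$. Any two chosen species from different groups occur together in one of these.

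After all meetings, consider the graph of joined pairs. Each component lies in one class, and we classify one species from each component directly. The result is always correct.

Call the search of a species $z$ *bad* if either of the following holds.

1. $z\in Y_{2v}$ for some $v$, and the class of $z$ occurs in $X_v$.
2. In the first meeting of the search having a target equivalent to $z$, the class of $z$ occurs in all three groups.

For any search, the interior of a meeting consists of the targets of its earlier meetings, together with $X_v$ if $z\in Y_{2v}$.

We claim that a search that is not bad ends at its first meeting with a target $z'\sim z$. The class of $z$ is absent from the interior of this meeting, so the searches of both $z$ and $z'$ are still active. Hence $z$ and $z'$ occur in a common experiment. The third group does not contain their class, so this experiment joins them, proving the claim. It follows that *every active search in a meeting is bad or has its class absent from the interior*.

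Let $p_i\le1/K$ be the frequencies of the classes that occur. We first analyze the algorithm as if the classes at the positions were drawn independently from $p$.

Given the class of $z$, any other group contains it with some probability $\pi\le w/K$. Condition 1 has probability at most $\pi$. For a species of an $X$-group, so does Condition 2, because the meeting in question is determined without looking at the $Y$-groups. For a species of a $Y$-group, Condition 2 has probability at most $\pi^2/(2\pi-\pi^2)\le\pi$. So a search is bad with probability at most $\beta=2w/K$.

Fix $t$ and index the meetings $(s,t)$ by $g=t-s-1$. Let $q_g$ be the total frequency of the classes absent from the interior, which has $gw$ species. For $\ell=1,2,3$, let $V_{\ell,g}$ count the species of the $\ell$th group whose class is absent from the interior. Given the interior, $V_{\ell,g}$ is binomial with parameters $w$ and $q_g$. Let $Z_g$ count the bad searches in the meeting. Then

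$$M_g\le wq_g+\sum_{\ell=1}^3|V_{\ell,g}-wq_g|+Z_g.\tag{3}$$

We bound each term in the norm $\|F\|=(\sum_g\mathbb E F_g^2)^{1/2}$. For $0<p\le1$ we have $\sum_{g\ge0}(1-p)^{gw}\le1+1/(pw)$. Together with $p_ip_j/(p_i+p_j)\le(p_i+p_j)/4$, this gives

$$\sum_g\mathbb E q_g^2\le1+\frac1w\Bigl(\sum_{i\ne j}\frac{p_ip_j}{p_i+p_j}+\sum_ip_i\Bigr)\le1+\frac{d+1}{2w}.$$

Similarly, $\sum_g\mathbb Eq_g\le1+d/w$. Also $Z_g\le3w$ and $\mathbb EZ_g\le3w\beta$. Therefore

$$\|wq\|^2\le w^2+\frac{w(d+1)}2,\qquad\|V_\ell-wq\|^2\le w+d,\qquad\|Z\|^2\le9Gw^2\beta=O(wd^{2/3}\log d).$$

The triangle inequality applied to (3) gives $\|M\|^2\le(1+O(d^{-1/7}))\,wd/2$. Summing over the $\tau\le N/(3w)$ values of $t$, the meetings cost at most $(d/6+O(d^{6/7}))N$ in expectation.

Next we count components. From a species whose $Y$-search or backward search has ended, follow the join that ended it. This leads to an $X$-group, and from there to $X$-groups of decreasing index. So every component contains a leftover species, or a species whose $Y$-search or backward search never ends.

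Outside $O(G)$ groups near the ends of the line, such a search has at least $(G-1)w$ targets in total. By the claim, it fails to end with probability at most

$$\beta+\sum_ip_ie^{-p_i(G-1)w}\le\beta+\frac d{(G-1)w}=O(d^{-1/6}).$$

The expected number of components is thus $O(d^{-1/6}N+Gw)$. Classifying them costs $O(d^{5/6}N+d^3)$.

It remains to remove the assumption of independence. The square of the right side of (3) is a nonnegative function of the classes at $W=O(Gw)$ positions. So is the indicator that a given search is bad or has no equivalent target. Under a random permutation, the probability of any sequence of classes at these positions exceeds its probability under independent draws by a factor of at most

$$\bigl(N/(N-W)\bigr)^W=1+O(d^{-2/3}),$$

since $N\ge d^3$. The stated error term absorbs this factor.

Setting up a meeting takes time $O(w)$, and the remaining work is linear in $N$ and the number of experiments. The time bound follows. ∎

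### 2.3 Unbalanced Partitions

A partition into a few large classes makes little progress towards the tree, so it must be found more cheaply. We put a move-to-front list before the algorithms above and analyze it as Bentley, Sleator, Tarjan and Wei do [4].

**Theorem 1.** *Let $d\ge4$. Let $A$ have $m$ species and classes of sizes $m_1,\dots,m_k$, and put $H=\sum_im_i\log(m/m_i)$. Given an anchor pair, the classes can be found with at most*

$$\bigl(\alpha+O(\varepsilon_d)\bigr)\frac{dH}{\log d}+O(m+d^5)$$

*experiments, in time proportional to this bound. This holds deterministically with $\alpha=1/3$, and in expectation with $\alpha=1/6$.*

*Proof.* Read the species one at a time, keeping a list of pairwise inequivalent species. Pair test each new species against the entries, starting at the front. If an equivalent entry is found, record this and move that entry to the front. Otherwise insert the new species at the front. Whenever the list reaches length $K$, add its entries to a set $B$ and empty it.

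Let $N=|B|$. Since $B$ is a disjoint union of sets of $K$ pairwise inequivalent species, class $i$ has $N_i\le N/K$ members in $B$. We partition $B$ by Lemma 2 or Lemma 3 and classify the entries left in the list directly. This determines all classes. Gibbs' inequality gives

$$H\ge\sum_iN_i\log(m/m_i)\ge\sum_iN_i\log(N/N_i)\ge N\log K.\tag{4}$$

The first species of the classes need $O(d^2)$ list tests in total. For any other species, let $g$ be its distance in the input from the previous member of its class. If the list has not been emptied since that member was read, the class is among the first $g$ entries. Otherwise the list has fewer than $g$ entries. The species therefore needs at most

$$\min(g,K)\le1+K\log g/\log K$$

tests. Assign $g=1$ to the first member of each class. Then the values of $g$ in class $i$ sum to at most $m$, so their logarithms sum to at most $m_i\log(m/m_i)$. Hence the list costs $O(m+d^2+KH/\log K)$.

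By (4), the total cost is at most $(\alpha d+O(d^{6/7}+K))H/\log K+O(m+d^5)$. The theorem follows from $K=O(d/\log d)$ and $\log K\ge\log d-\log\log d$. ∎

## 3 Algorithm for Constructing Evolutionary Trees

As in [7], we split the tree at a central node. Here, however, the node must be found before the tree is known. We do this by adapting the median-of-medians method [5].

**Lemma 4.** *Let $|A|=m$ and $\max(1,m/2)\le\theta<m$. The smallest cluster of $T|A$ with more than $\theta$ species, and an anchor pair of it, can be found deterministically with $O(m)$ time and experiments.*

*Proof.* Clusters with more than $m/2$ species intersect and are therefore nested, so the cluster is well defined. For $m\le100$ we use brute force.

Otherwise form $m'=\lfloor m/5\rfloor$ disjoint groups of five. Construct the tree of each group and choose a *delegate* from its smallest cluster with at least three species. A cluster of $T|A$ that contains three members of a group then contains its delegate.

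Apply the lemma recursively to the delegates with threshold $m'/2$, and let $a$ be a species in the resulting cluster. A cluster of $T|A$ that avoids $a$ contains at most $m'/2$ delegates. It thus misses at least three species in each of at least $m'/2$ groups, and has size at most $7m/10+2$.

Order the other species by the height of their least common ancestor with $a$, lowest first. The experiment on $a,b,c$ compares $b$ and $c$: the one joined with $a$ is lower, and they are tied if neither is. By linear-time selection [5], find a species $a'$ of rank $\lfloor\theta\rfloor$. Let $C$ consist of $a$ and all species not higher than $a'$. Then $C$ is the smallest cluster that contains $a$ and has more than $\theta$ species, and $a,a'$ is an anchor pair of $C$.

Since $\theta\ge|C|/2$, the majority algorithm of Boyer and Moore [6] finds with $O(m)$ pair tests a class of $C$ with more than $\theta$ species, if there is one. If there is none, we return $C$. Otherwise this class avoids $a$, by the minimality of $C$, and we recurse on it with the same $\theta$.

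The two recursive calls have sizes at most $m/5$ and $7m/10+2$, so the total cost is $O(m)$. ∎

**Theorem 2.** *Let $n\ge d\ge4$. Given $d$ and all $n$ species, an evolutionary tree of degree at most $d$ can be constructed in time $O(nd\log_d n)$ with at most*

$$\bigl(\alpha+O(\varepsilon_d)\bigr)nd\log_d n+O(nd)$$

*experiments. This holds deterministically with $\alpha=1/3$. It holds in expectation, for an always correct randomized algorithm, with $\alpha=1/6$.*

*Proof.* We construct $T|A$ recursively. Let $m=|A|$. If $m=1$ there is nothing to do. If $2\le m\le d^5$, we use the algorithm of [7], whose time and number of experiments are $O(md\log_d m)=O(md)$.

Otherwise, find the smallest cluster $C$ with more than $m/2$ species by Lemma 4, and its classes $C_1,\dots,C_k$ by Theorem 1. Choose $c\in C$ and put $C_0=(A\setminus C)\cup\{c\}$. Construct the trees of $C_0,\dots,C_k$ recursively. To obtain $T|A$, replace the leaf $c$ of $T|C_0$ by a node with subtrees $T|C_1,\dots,T|C_k$.

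Each $C_i$ has at most $(m+1)/2$ species, so the recursion has depth $O(\log n)$. Moreover, $\sum_{i\ge0}(|C_i|-1)\le m-1$. Hence calls of size at least two, none nested in another, have total size at most $2n$. The base cases therefore cost $O(nd)$ in total. The terms $O(m+d^5)=O(m)$ of the other calls sum to $O(n\log n)$, which is $O(\varepsilon_d\,nd\log_d n)$.

It remains to sum the values of $H$ in Theorem 1. Since $|C|+|C_0|=m+1$, convexity gives $|C|\log|C|+|C_0|\log|C_0|\le m\log m$. Thus

$$H=|C|\log|C|-\sum_{i\ge1}|C_i|\log|C_i|\le m\log m-\sum_{i\ge0}|C_i|\log|C_i|.$$

Over the recursion this telescopes to at most $n\log n$, which proves both bounds. ∎

## 4 Simulating Experiments by Linear Tests

Let $\Sigma=\{0,\dots,d-1\}$. A *test tree* on $\Sigma^L$ is a finite binary decision tree whose internal nodes are labeled by real polynomials of degree at most one in $L$ variables. A point $x$ *passes* the test $f$ if $f(x)=0$, and *fails* it otherwise. We will count only the failed tests.

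We now define the hard instances. Let $n\ge d\ge2$, $h=\lfloor\log_d n\rfloor$ and $L=nh$. A point $x\in\Sigma^L$ assigns a string $x_a\in\Sigma^h$ to each species $a\in\{1,\dots,n\}$. For a string $u$ of length at most $h$, let $A_u$ be the set of species whose strings begin with $u$. Let $T(x)$ be the tree whose clusters are

- the singletons,
- the nonempty sets $A_u$, and
- for $|u|=h$, the nonempty initial segments of $A_u$ in numerical order.

This is the trie of the strings with unary nodes suppressed, in which species with equal strings form a binary caterpillar. Its degree is at most $d$.

**Lemma 5.** *Suppose that a deterministic algorithm halts on each $T(x)$, after $Q(x)$ experiments. Call $x$ correct if the output is $T(x)$. There is a test tree on $\Sigma^L$ in which distinct correct points reach distinct leaves, and each correct point $x$ fails at most $3Q(x)+dn$ tests.*

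*Proof.* Let $\lambda(a,b)$ be the length of the longest common prefix of $x_a$ and $x_b$. We find it by testing $x_{a,\ell}-x_{b,\ell}=0$ for $\ell=1,\dots,h$, stopping at the first failure. An experiment on $a,b,c$ joins $a$ and $b$ if and only if $\lambda(a,b)>\lambda(a,c)$, or the three strings are equal and $c>\max(a,b)$. So each experiment can be simulated with at most three failed tests.

After simulating the algorithm, we recover $x$ on the assumption that the output is $T(x)$. If this assumption leads to an inconsistency, we stop.

Suppose that the first $\ell-1$ digits of all strings are known, and hence all sets $A_u$ with $|u|=\ell-1$. Use the output tree to split each nonempty $A_u$ into its at most $d$ classes, treating a singleton as one class. The $\ell$th digit is constant on each class. This is trivial if it is constant on $A_u$, and otherwise the classes are exactly the nonempty sets $A_{uj}$ with $j\in\Sigma$. We find this digit by testing one member of the class against $0,\dots,d-2$, with at most $d-1$ failures.

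The number of failures in the recovery is at most

$$d(d-1)\sum_{\ell=1}^hd^{\ell-1}=d(d^h-1)\le dn.$$

Since a correct point is recovered from its test results, no two correct points reach the same leaf. ∎

## 5 Lower Bound Analysis

Let $U$ be the sum of $L$ independent uniform elements of $\Sigma$. If we identify a random point by trying the values $0,1,\dots$ in each coordinate, the number of failures is distributed as $U$. The next lemma shows that no test tree does better at any threshold.

**Lemma 6.** *Suppose that the points of $X\subseteq\Sigma^L$ reach distinct leaves of a test tree, and that each fails at most $t$ tests. Then $|X|\le d^L\Pr[U\le t]$.*

*Proof.* For $x\in X$, let $P_x$ be the product of the polynomials of the tests that $x$ fails. Then $\deg P_x\le t$ and $P_x(x)\ne0$.

Order $X$ by the leaves reached, placing the passing branch of each node before the failing branch. If $y$ precedes $x$, then $y$ passes and $x$ fails the test at which their paths separate. Hence $P_x(y)=0$. The matrix $(P_x(y))_{x,y\in X}$ is therefore triangular with nonzero diagonal, and the $P_x$ are linearly independent as functions on $\Sigma^L$.

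For each variable $z$, the polynomial $\prod_{j\in\Sigma}(z-j)$ vanishes on $\Sigma^L$. Reducing modulo these polynomials does not increase the total degree. So, as a function on $\Sigma^L$, each $P_x$ lies in the span of the monomials that have all exponents in $\Sigma$ and total degree at most $t$. There are exactly $d^L\Pr[U\le t]$ such monomials. ∎

**Theorem 3.** *For all $n\ge d\ge2$,*

$$Q_{\rm det}(n,d)\ge\frac{d-1}3\,n(\log_d n-3)\qquad\text{and}\qquad Q_{\rm ran}(n,d)\ge\frac{d-1}6\,n(\log_d n-5).$$

*Moreover, suppose that a randomized algorithm makes at most $q$ experiments and is correct with probability at least $\delta>0$ on every tree of degree at most $d$. Then*

$$q\ge\frac{d-1}6\Bigl(n(\log_d n-5)-\sqrt{2n\log_d n\cdot\ln(1/\delta)}\Bigr).$$

*Proof.* We use $n(\log_d n-1)\le L\le n\log_d n$ and $dn\le2(d-1)n$.

Consider a deterministic algorithm that is correct on every $T(x)$. Let $F(x)$ be the number of tests that $x$ fails in the test tree of Lemma 5. For uniform $x$, Lemma 6 gives $\Pr[F\le t]\le\Pr[U\le t]$ for every $t$. Consequently

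$$3\max_xQ(x)+dn\ge\max_xF(x)\ge(d-1)L$$

and

$$3\,\mathbb E_xQ(x)+dn\ge\mathbb EF\ge\mathbb EU=(d-1)L/2.$$

The first inequality gives the bound on $Q_{\rm det}$. Averaging the second over the random choices of an always correct algorithm gives the bound on $Q_{\rm ran}$.

For the last claim, fix the random choices so that at least $\delta d^L$ points are correct. Lemmas 5 and 6 give $\delta\le\Pr[U\le3q+dn]$. Hoeffding's inequality [9] states that

$$\Pr[U\le\mathbb EU-y]\le\exp\bigl(-2y^2/(L(d-1)^2)\bigr)\qquad\text{for }y\ge0.$$

Hence $3q+dn\ge(d-1)\bigl(L/2-\sqrt{L\ln(1/\delta)/2}\bigr)$, which gives the stated bound. ∎

Combining Theorems 2 and 3 gives the two leading constants.

**Theorem 4.** *If $d\to\infty$ and $\log_d n\to\infty$, then*

$$Q_{\rm det}(n,d)=\Bigl(\frac13+o(1)\Bigr)nd\log_d n\qquad\text{and}\qquad Q_{\rm ran}(n,d)=\Bigl(\frac16+o(1)\Bigr)nd\log_d n.$$
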